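# Arbitrary Marginal Order at the Cost of an Euler Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Euler and DDPM steps evaluate the score once and retain only the new position. Both are first-order accurate. Density-level backward error analysis suggests that marginal-preserving motion could raise this order, and Gaussian examples confirm it. We ask whether one rule, computed from the score, can do so for every data distribution. For deterministic gauges the answer is no, even with access to any finite number of score derivatives. For random jumps, every order is attainable. We construct an explicit Markov step with one score evaluation, no rejection and any prescribed order in total variation, for arbitrary data. Its transition probabilities are affine in the score, up to a rare clipping, so its action on the current marginal is a Fourier multiplier that can be designed. The sampler reaches accuracy $\varepsilon$ in $d\operatorname{polylog}(d/\varepsilon)$ steps over a polynomial noise range and needs only $L^2$-accurate scores. It reads one scalar per step, and its number of scalar queries is optimal up to logarithms among all adaptive algorithms. We also prove that every comparably accurate step of this kind has relative length $O(1/d)$.

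## 1 Introduction

A diffusion sampler follows the densities
$$
p_\tau=\mu*\mathcal N(0,\tau I_d),\qquad s_\tau=\nabla\log p_\tau ,
$$
from a large noise variance $\tau$ to a small one. The simplest samplers are built from *one-call steps*. Such a step evaluates the score at the current point and noise level, moves, and keeps only the new position. Euler (DDIM) and DDPM are examples.

Obzherin and Khrulkov [1] observed that a step can be more accurate for the density than for individual particles. A *gauge* is a field $u$ with $\nabla\cdot(pu)=0$. Adding it to the velocity preserves the continuum marginals but changes the numerical error. On suitable Gaussian paths, a rotation makes Euler second order in law. That rotation is chosen from a known density, whereas a pretrained sampler has only score evaluations. This raises the question:

> *How accurate in law can a one-call step be, if the same rule must work for every data distribution?*

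We show that there is no order barrier. For each $n\ge1$ we construct a one-call step $K_n$ such that, for every probability measure $\mu$,
$$
\operatorname{TV}\big(p_\tau K_n,\;p_{(1-h)\tau}\big)\le\big(C\,n\log^2(2n)\,(d+n)\,h\big)^{n+1}.
$$
The mechanism is the identity $p\,s=\nabla p$. An Euler step moves by an amount that is linear in $s$, so its output density is nonlinear in $p$. If the transition *probabilities* are affine in $s$, the output is linear in $p$. Reversing the heat equation then becomes a problem of filter design.

**Contributions.**

1. **Arbitrary marginal order.** We give an explicit one-call step of each order, with no assumption on the data (Theorem 1).
2. **High accuracy with learned scores.** The step count is polylogarithmic in $1/\varepsilon$. The usual $L^2$ score error enters with only a doubly logarithmic factor (Theorem 2). A variant is dimension-free for bounded data (Proposition 2).
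3. **Optimal dimension dependence.** The number of scalar queries is optimal up to logarithms (Corollary 1). No one-call step with $h>65/d$ is highly accurate for all data (Theorem 3).
4. **An obstruction for deterministic gauges.** No smooth formula in finitely many derivatives of $\log p$ at the current point cancels the leading Euler density defect for all data (Theorem 4).

> **The step $K_n$.** To pass from variance $\tau$ to $(1-h)\tau$, draw $G\sim\mathcal N(0,I_d)$ and $r\sim\operatorname{Exp}(1)$ independently, and set $\xi=A_n\sqrt{h\tau}\,G$. Move to
> $$x\pm r\xi\quad\text{with probability}\quad\tfrac12\Big(1\pm\big[\beta_n(r)\langle\xi,s_\tau(x)\rangle\big]\Big).$$
> Here $[\,\cdot\,]$ clips to $[-\frac12,\frac12]$ and $A_n=2+\frac2\pi\log(2n)$. The function $\beta_n$, given in (4), depends only on $n$.

These results concern high accuracy. They do not give a few-step image sampler, and Theorem 3 explains why the steps must be short.

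## 2 Related Work and Positioning

**Gauge freedom and finite steps.** Reference [1] identifies the leading Euler density defect and cancels it on Gaussian and radial examples. Its sequel [2] gives sufficient conditions for higher marginal order and fits skew-score corrections, which belong to the family in [4]. Hines [3] obtains Gaussian order gains for Runge–Kutta methods. The order gains in these works use a known density path. We require one rule for all data, and we allow the marginal-preserving motion to be random.

**Accuracy of diffusion samplers.** Under minimal assumptions, DDPM has total variation error $\widetilde O(d/N)$ after $N$ steps [5]. Runge–Kutta and multistep samplers raise the order by combining several score values. Polylogarithmic dependence on accuracy is known through collocation [6], first-order rejection sampling [7], and simulation over windows containing many queries [8]. We do not claim to improve the unrestricted number of full score evaluations. To our knowledge, ours is the first high-accuracy guarantee for one-call steps. It is also the first we know of that reads only $\widetilde O(d)$ scalars in total.

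**Skewed jumps.** Transition probabilities affine in a drift are classical in Markov chain approximation [9]. Choosing the sign of a symmetric jump from a gradient is the idea of the Barker proposal [10]. The zig-zag process [11] obtains exact invariance from gradient-dependent rates and tolerates unbiased gradient noise. Generator matching [12] exploits linearity of infinitesimal generators, including jump generators. We also use two classical facts: Laplace smoothing is inverted by $1-\partial^2$, and backward heat flow is an average of imaginary translations. The new ingredient is a finite-step kernel that realizes those translations to arbitrary order with nonnegative probabilities.

## 3 Marginal-Preserving Jump Gauges

**Analytic setting.** The data law $\mu$ is any probability measure on $\mathbb R^d$. Variance-preserving diffusions and flow matching with an independent Gaussian source reduce to $p_\tau$ by rescaling. We write $\operatorname{TV}(p,q)=\frac12\|p-q\|_1$ and $\widehat p(\omega)=\int e^{-i\langle\omega,x\rangle}p(x)\,dx$. Constants $C,C_1$ are absolute.

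If $X=Y+\sqrt\tau Z$, with $Y\sim\mu$ and $Z$ an independent standard Gaussian, then $s_\tau(X)=-\mathbb E[Z\mid X]/\sqrt\tau$. Jensen's inequality and $(2k-1)!!\le k^k$ give, for every fixed $\xi$ and integer $k\ge1$,
$$
\mathbb E\langle\xi,s_\tau(X)\rangle^{2k}\le\big(k|\xi|^2/\tau\big)^k. \tag{1}
$$

**Definition 1 (Skewed jump).** Fix $\xi\in\mathbb R^d$, a bounded measurable function $\beta$ on $[0,\infty)$, and a vector field $g$. From $x$, draw $r\sim\operatorname{Exp}(1)$ and put $z=\beta(r)\langle\xi,g(x)\rangle$. Move to $x\pm r\xi$ with probability $\frac12(1\pm[z])$.

**Proposition 1 (Linear action on the marginal).** *Let $p$ be a positive $C^1$ density with $\nabla p\in L^1$. Apply the skewed jump with $g=\nabla\log p$ to $X\sim p$, and call the output law $q$. Then*
$$
\|q-\mathcal L_\xi p\|_1\le\mathbb E\,|z-[z]|, \tag{2}
$$
*where $\widehat{\mathcal L_\xi p}(\omega)=m_\beta(\langle\xi,\omega\rangle)\,\widehat p(\omega)$ and*
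$$
m_\beta(\nu)=\int_0^\infty e^{-r}\big(\cos r\nu+\beta(r)\,\nu\sin r\nu\big)\,dr
=1+\nu\int_0^\infty e^{-r}(\beta(r)-1)\sin r\nu\,dr. \tag{3}
$$

*Proof.* Removing the clipping changes each of the two weights by $\frac12|z-[z]|$, which gives (2). Since $pg=\nabla p$, the unclipped output is the signed density
$$
\mathcal L_\xi p(x)=\frac12\sum_\pm\int_0^\infty e^{-r}\Big(p(x\mp r\xi)\pm\beta(r)\langle\xi,\nabla p(x\mp r\xi)\rangle\Big)dr .
$$
Its Fourier transform gives the first expression in (3). For $\beta\equiv1$ that expression equals $\frac1{1+\nu^2}+\frac{\nu^2}{1+\nu^2}=1$, which gives the second. ∎

In particular, the jump with $\beta\equiv1$ preserves $p$ exactly whenever $|\langle\xi,\nabla\log p\rangle|\le\frac12$ everywhere. It is a gauge with no discretization error. We use it as a carrier and encode the desired change of density in $\beta-1$.

## 4 Density Defects of Arbitrary Order

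The multiplier taking $p_\tau$ to $p_{(1-h)\tau}$ is
$$
e^{h\tau|\omega|^2/2}=\mathbb E\cosh\big(\langle\xi,\omega\rangle/A_n\big),\qquad \xi=A_n\sqrt{h\tau}\,G .
$$
We therefore want $m_\beta(\nu)$ to be close to $\cosh(\nu/A_n)$. Equality is impossible, because (3) grows at most linearly in $\nu$. We use a cutoff that is very flat at zero and bounded in a complex strip. Define
$$
F_n(\nu)=\frac{\cosh(\nu/A_n)-1}{\nu}\Big(1-\tanh^{2n}\frac{\pi\nu}4\Big),
\qquad
\beta_n(r)=1+\frac{2e^r}{\pi}\int_0^\infty F_n(\nu)\sin r\nu\,d\nu. \tag{4}
$$

**Lemma 1 (Bounded filter).** *For every $n\ge1$ we have $|\beta_n-1|\le e/\pi$, and so $0\le\beta_n\le2$. Moreover,*
$$
m_{\beta_n}(\nu)=\cosh(\nu/A_n)-E_n(\nu),\qquad
E_n(\nu)=\big(\cosh(\nu/A_n)-1\big)\tanh^{2n}\frac{\pi\nu}4. \tag{5}
$$
*With $k=n+1$, the remainder satisfies, for real $\nu$,*
$$
|E_n(\nu)|\le\nu^{2k}e^{|\nu|/A_n},\qquad |E_n'(\nu)|\le k|\nu|^{2k-1}e^{|\nu|/A_n}. \tag{6}
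$$

The bound on $\beta_n$ is uniform in the order. Raising $n$ only lengthens the jump by the logarithmic factor $A_n$.

**Theorem 1 (Arbitrary marginal order from one call).** *For every $d,n\ge1$, every data law $\mu$, and all $\tau>0$ and $0<h<1$,*
$$
\operatorname{TV}\big(p_\tau K_n,\;p_{(1-h)\tau}\big)\le\big(C_1\,nA_n^2(d+n)\,h\big)^{n+1}. \tag{7}
$$
*The same bound holds if the call returns $s_\tau(x)+\zeta$, where, given $x$, the noise $\zeta$ is centered, is independent of $(G,r)$, and satisfies $\mathbb E\langle u,\zeta\rangle^{2k}\le(k/\tau)^k$ for all unit vectors $u$ and $k=n+1$.*

Appendix A proves both statements. The second part of the theorem allows unbiased noise as large as the bound (1) on the score itself.

> **The accuracy is specific to the density.** Before clipping, the increment has conditional mean $(A_n^2+\frac12)h\tau\,s_\tau(x)$ and second moment $2A_n^2h\tau I_d$. To first order, this is the probability flow plus a marginal-preserving Langevin diffusion. The step does not reproduce the $h^2$ terms of that diffusion's transition law. Its errors cancel only after integration against $p_\tau$.

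## 5 Propagation, Score Error and Cost

Markov kernels contract total variation, so local defects are not amplified. Fix $\tau_0>\tau_N>0$ with $\Lambda=\log(\tau_0/\tau_N)\ge1$, and use the geometric grid $\tau_j=\tau_0e^{-j\Lambda/N}$. For measurable score estimates $\widehat s_j$, put
$$
\varepsilon_{\rm sc}^2=\sum_{j<N}(\tau_j-\tau_{j+1})\,\mathbb E_{p_{\tau_j}}|\widehat s_j-s_{\tau_j}|^2 .
$$
Let $\delta_0$ be the total variation distance from the initial law to $p_{\tau_0}$. Starting from $\mathcal N(0,\tau_0I_d)$ gives $\delta_0\le\mathbb E|Y|/(2\sqrt{\tau_0})$.

**Theorem 2 (High-accuracy sampling).** *Let $M=C_1nA_n^2(d+n)\Lambda$ and $N\ge M$. Let $q_N$ be the law after $N$ steps of $K_n$. With exact scores,*
$$
\operatorname{TV}(q_N,p_{\tau_N})\le\delta_0+M(M/N)^n .
$$
*With estimated scores,*
$$
\operatorname{TV}(q_N,p_{\tau_N})\le\delta_0+2M(M/N)^{(n-1)/2}+2A_n\varepsilon_{\rm sc}. \tag{8}
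$$
*In particular, let $0<\varepsilon\le\frac12$ and $L=\log(8d\Lambda/\varepsilon)$. For a suitable $n=O(L)$,*
$$
N=O\big((d+L)\,L\log^2L\cdot\Lambda\big) \tag{9}
$$
*steps give error at most $\delta_0+\varepsilon+C\varepsilon_{\rm sc}\log L$.*

No regularity of the estimated score is required. As usual, $W_2(p_{\tau_N},\mu)\le\sqrt{d\tau_N}$.

Each step reads only the number $\langle\xi,s_\tau(x)\rangle$. Call such a measurement, with freely chosen $(\xi,\tau,x)$, a *scalar query*.

**Corollary 1 (Scalar query complexity).** *Consider all data laws supported in the centered ball of radius $R\ge40d\sqrt{\tau_N}$, and let $\varepsilon\le\frac14$. Sampling $p_{\tau_N}$ within total variation $\varepsilon$ is possible with*
$$
d\,\operatorname{polylog}\big(R/(\varepsilon\sqrt{\tau_N})\big)
$$
*scalar queries. Every adaptive randomized algorithm needs at least $d$.*

The whole run thus reads as many numbers as are contained in polylogarithmically many score vectors. Appendix B proves the theorem and the corollary.

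The same filter gives a dimension-free step for bounded data. Write $D(x)=x+\tau s_\tau(x)=\mathbb E[Y\mid X=x]$ and $\theta=A_n\operatorname{artanh}\sqrt h$. Let $\widetilde K_n$ move to
$$
\sqrt{1-h}\,\big(x\cos\theta r\pm\sqrt\tau\,G\sin\theta r\big)
\quad\text{with probability}\quad
\tfrac12\Big(1\pm\big[\beta_n(r)\,\theta\,\langle G,D(x)\rangle/\sqrt\tau\big]\Big).
$$

**Proposition 2 (Dimension-free variant).** *If $|Y|\le R$ and $\bar d=1+R^2/\tau$, then*
$$
\operatorname{TV}\big(p_\tau\widetilde K_n,\;p_{(1-h)\tau}\big)\le\sqrt{\bar d}\,\big(CnA_n^2(\bar d+n)h\big)^{n+1}.
$$
*Consequently, the last assertion of Theorem 2 holds for $\widetilde K_n$ with $d$ replaced by $1+R^2/\tau_N$.*

The proof is in Appendix C.

## 6 Limits of One-Call Steps and Local Gauges

A general one-call step is any Markov kernel $K(x,g;dx')$, used with $g=s_\tau(x)$. It may depend arbitrarily on $d$, $\tau$ and $h$, and it need not be continuous.

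**Theorem 3 (Step-size barrier).** *Let $d$ be sufficiently large and $65/d<h<1$. For every one-call step there is a Gaussian data law such that*
$$
\operatorname{TV}\big(p_\tau K,\;p_{(1-h)\tau}\big)>d^{-11}.
$$

Theorem 1 attains accuracy $d^{-11}$ with $h$ of order $1/(d\log d\,(\log\log d)^2)$. The largest admissible step is therefore $1/d$ up to logarithms. A chain whose steps all have this accuracy needs $\Omega(d\Lambda)$ of them, in agreement with (9). Theorem 3 does not cover chains whose intermediate laws leave the prescribed path. Its proof is in Appendix D.

We now return to the deterministic gauges of [1]. Let $p_t$ be the law of $\alpha_tY+\sigma_tZ$, with smooth $\alpha_t,\sigma_t>0$ and $(\sigma_t/\alpha_t)'\ne0$. For a velocity $w$ generating $p_t$, the leading Euler density defect is proportional to $\nabla\cdot(p_ta_w)$, where $a_w=\partial_tw+\nabla w\,w$ [1]. Call $w$ a *local representative* if
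$$
w_t(x)=W\big(t,x,\ell,\nabla\ell,\dots,\nabla^m\ell\big),\qquad \ell=\log p_t,
$$
with all derivatives taken at $x$, for one smooth function $W$, and if $w$ generates $p_t$ for every finitely supported $\mu$. The probability flow and its skew-score modifications are examples.

**Theorem 4 (No local gauge raises the order of Euler).** *For every dimension, every local representative and every time $t$, there is a finitely supported data law with $\nabla\cdot(p_ta_w)\not\equiv0$.*

The proof is in Appendix E.

## 7 Conclusion

Marginal-preserving motion can raise the order of a one-call sampler for all data at once. Local deterministic gauges cannot do this, while skewed jumps reach every order. The resulting Markov sampler has polylogarithmic dependence on accuracy, tolerates $L^2$ score errors, and has optimal step length and scalar query count up to logarithms. The optimal joint dependence on $d$ and $\log(1/\varepsilon)$ remains open.

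## Appendix A. The Filter and the Local Defect

Throughout the appendices, $A=A_n$ and $k=n+1$.

### A.1 Proof of Lemma 1

Put $T(\nu)=\tanh(\pi\nu/4)$ and $u_0=\frac2\pi\log(2n)$, so that $A=u_0+2$. The function $F_n$ is odd and holomorphic on $|\operatorname{Im}\nu|<2$.

Let $\nu=u+iv$ with $u\ge0$ and $|v|\le1$. Then $\chi=e^{-\pi\nu/2}$ has nonnegative real part, and $T=(1-\chi)/(1+\chi)$. Hence $|T|\le1$ and $|1-T^2|=4|\chi|/|1+\chi|^2\le4|\chi|$. By symmetry, for all real $u$,
$$
|1-T^{2n}|\le\min\{2,\,4ne^{-\pi|u|/2}\}=2e^{-\frac\pi2(|u|-u_0)_+}.
$$
Taylor's formula gives $|\cosh z-1|\le\frac12|z|^2e^{|\operatorname{Re}z|}$. Since $u_0\le A$ and $\frac\pi2-\frac1A\ge1$,
$$
|F_n(u+iv)|\le\frac{e\,(1+|u|)}{A^2}\,e^{-(|u|-u_0)_+},\qquad |v|\le1. \tag{10}
$$
The right side has integral $e(u_0+2)^2/A^2=e$ over $\mathbb R$. Its decay allows us to shift the contour:
$$
\beta_n(r)-1=\frac{e^r}{\pi i}\int_{\mathbb R}F_n(\nu)e^{ir\nu}\,d\nu
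=\frac1{\pi i}\int_{\mathbb R}F_n(u+i)e^{iru}\,du .
$$
Thus $|\beta_n-1|\le e/\pi$.

By (10) and Cauchy's estimates, $F_n$ is a Schwartz function on $\mathbb R$. Sine inversion gives
$$
\int_0^\infty e^{-r}(\beta_n(r)-1)\sin r\nu\,dr=F_n(\nu),
$$
and (3) yields (5).

For real arguments we have $|T(\nu)|\le|\nu|$, $|\nu T'(\nu)|\le|T(\nu)|$, $\cosh x-1\le\frac12x^2e^{|x|}$ and $x\sinh x\le x^2e^{|x|}$. These inequalities and the product rule give (6). ∎

### A.2 Proof of Theorem 1

We may assume $h(d+2k)\le\frac14$, since otherwise (7) is trivial for large $C_1$. Condition on $\xi$ and put $b=|\xi|/\sqrt\tau$.

**Clipping.** We have $|z-[z]|\le(2z)^{2k}$ and $|z|\le2|\langle\xi,s_\tau(X)\rangle|$. By (1),
$$
\mathbb E\big[\,|z-[z]|\ \big|\ \xi\big]\le(16kb^2)^k. \tag{11}
$$

**Multiplier remainder.** Define $f$ on $\mathbb R$ by $\widehat f(\omega)=E_n(b\omega)e^{-\omega^2/2}$. By (6) and $b|\omega|/A\le b^2/A^2+\omega^2/4$,
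$$
|\widehat f|+|\widehat f'|\le e^{b^2/A^2}b^{2k}\big(k|\omega|^{2k-1}+|\omega|^{2k}+|\omega|^{2k+1}\big)e^{-\omega^2/4}.
$$
Gaussian moments give $\big\||\omega|^je^{-\omega^2/4}\big\|_2\le2j^{j/2}$ for integers $j\ge1$. Cauchy–Schwarz and Plancherel give
$$
\|f\|_1^2\le\pi\int(1+x^2)|f|^2\,dx=\tfrac12\big(\|\widehat f\|_2^2+\|\widehat f'\|_2^2\big).
$$
Therefore $\|f\|_1\le e^{b^2/A^2}(Ckb^2)^k$.

Let $e_\xi$ have Fourier transform $E_n(\langle\xi,\omega\rangle)\widehat p_\tau(\omega)$. It is the convolution of $\mu$ with a product function: an $L^1$-preserving rescaling of $f$ along $\xi$, times a Gaussian density on $\xi^\perp$. Hence
$$
\|e_\xi\|_1\le e^{b^2/A^2}(Ckb^2)^k. \tag{12}
$$

**Averaging over directions.** We have $b^2=A^2h|G|^2$ and
$$
\mathbb E\big[e^{h|G|^2}|G|^{2k}\big]=(1-2h)^{-d/2-k}\prod_{j=0}^{k-1}(d+2j)\le2(d+2k)^k .
$$
In particular, $\mathbb Ee_\xi$ exists in $L^1$. By (5),
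$$
\mathbb E\,\mathcal L_\xi p_\tau=p_{(1-h)\tau}-\mathbb Ee_\xi ,
$$
because both sides have the same Fourier transform. Combining (2), (11) and (12) gives
$$
\|p_\tau K_n-p_{(1-h)\tau}\|_1\le\big(CkA^2(d+2k)h\big)^k,
$$
which proves (7).

For a noisy call, the unclipped kernel is unchanged after averaging over $\zeta$, because it is affine in the returned value. By Minkowski's inequality, (11) holds with $64$ in place of $16$. The rest of the proof is the same. ∎

## Appendix B. Propagation and Query Complexity

### B.1 Proof of Theorem 2

Each step has $h=1-e^{-\Lambda/N}\le\Lambda/N$, so its local defect is at most $\eta=(M/N)^{n+1}$. By contraction, the exact-score chain started from $p_{\tau_0}$ is within $j\eta$ of $p_{\tau_j}$ after $j$ steps. Changing the initial law adds at most $\delta_0$. This proves the first bound.

Let $P$ and $\widehat P$ be the path laws with exact and estimated scores, both started from $p_{\tau_0}$. Include $G$, $r$ and the sign at every step in the path. Only the conditional laws of the signs differ.

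For signs with means $a,a'\in[-\frac12,\frac12]$, the relative entropy is at most the chi-square divergence
$$
\frac{(a-a')^2}{1-a'^2}\le\tfrac43(a-a')^2 .
$$
Clipping is 1-Lipschitz and $|\beta_n|\le2$. Averaging over $G$, the conditional relative entropy of step $j$ at $x$ is therefore at most
$$
\tfrac43\min\big\{1,\ 4A^2(\tau_j-\tau_{j+1})\,|\widehat s_j(x)-s_{\tau_j}(x)|^2\big\}.
$$
This function lies in $[0,\frac43]$. Replacing the law of the exact-score chain by $p_{\tau_j}$ changes its expectation by at most $\frac43N\eta$. The chain rule gives
$$
\operatorname{KL}(P\,\|\,\widehat P)\le\tfrac{16}3A^2\varepsilon_{\rm sc}^2+\tfrac43N^2\eta .
$$
By Pinsker's inequality, $\operatorname{TV}(P,\widehat P)\le2A\varepsilon_{\rm sc}+N\sqrt\eta$. Adding $\delta_0+N\eta$ and using $\eta\le1$ proves (8).

Finally, take $N=\lceil e^2M\rceil$. The middle term of (8) is at most $2Me^{-(n-1)}$. This is at most $\varepsilon$ for $n=\lceil CL\rceil$ with $C$ large enough. ∎

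### B.2 Proof of Corollary 1

For the upper bound, apply Theorem 2 with accuracy $\varepsilon/2$ and $\tau_0=R^2/\varepsilon^2$.

For the lower bound, take $\mu=\delta_y$ with $y\sim\mathcal N(0,\varrho^2I_d)$ and $\varrho=10\sqrt{d\tau_N}$. Markov's inequality gives $|y|\le R$ with probability at least $15/16$. For such $y$, an output $X$ within total variation $\frac14$ of $\mathcal N(y,\tau_NI_d)$ satisfies $|X-y|\le2\sqrt{d\tau_N}$ with probability at least $\frac12$. The overall probability of this event is thus at least $15/32$.

Since $s_\tau(x)=(y-x)/\tau$, each scalar query reveals one linear functional of $y$. After fewer than $d$ queries, some unit vector $u$ is orthogonal to all query directions. Given the transcript and the algorithm's randomness, $\langle u,y\rangle$ is still $\mathcal N(0,\varrho^2)$. The same event therefore has probability at most $4\sqrt{d\tau_N}/(\varrho\sqrt{2\pi})<\frac15$, a contradiction. ∎

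## Appendix C. The Dimension-Free Step

We may assume $h(\bar d+k)\le1/16$, so that $\theta\le2A\sqrt h$. Put $t=\tau^{-1/2}$, and let $Q_a$ be the density of $Z+aY$. In the normalized variable $x/\sqrt\tau$, the input law is $Q_t$. The output is normalized by $\sqrt{(1-h)\tau}$, and its target is $Q_{t\cosh(\theta/A)}$.

**Unclipped output.** By the symmetry of $G$ and the tower property, its integral against a smooth compactly supported $\psi$ is
$$
\mathbb E\Big[\big(1+\beta_n(r)\theta t\langle G,Y\rangle\big)\,\psi\big((Z+tY)\cos\theta r+G\sin\theta r\big)\Big].
$$
Given $r$, the vector $Z\cos\theta r+G\sin\theta r$ is standard Gaussian. Integration by parts in $G$ identifies the output as
$$
\int_0^\infty e^{-r}\big(f(r)-\beta_n(r)f'(r)\big)\,dr,\qquad f(r)=Q_{t\cos\theta r}. \tag{13}
$$

**Fourier expansion.** The map $a\mapsto Q_a$ is entire with values in $L^1$, and $\|Q_a\|_1\le e^{R^2(\operatorname{Im}a)^2/2}$. Write
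$$
Q_{t\cos\varphi}=\sum_{j\in\mathbb Z}c_je^{ij\varphi},\qquad c_j=c_{-j}\in L^1 .
$$
Put $v=\sqrt{k/(\bar d+k)}\le1$. On $|\operatorname{Im}\varphi|\le v$, the $L^1$ norm is at most $e^{\bar d\sinh^2v/2}\le e^k$. A contour shift gives $\|c_j\|_1\le e^{k-|j|v}$.

By (3), the functional in (13) sends $\cos\nu r$ to $m_{\beta_n}(\nu)$. Thus, by (5), the expression (13) equals
$$
Q_{t\cosh(\theta/A)}-\sum_jc_jE_n(j\theta).
$$
Our assumption on $h$ gives $\theta/A\le v/2$. By (6), the last sum has $L^1$ norm at most
$$
2e^k\theta^{2k}\sum_{j\ge1}j^{2k}e^{-jv/2}
\le\frac{8e^k}{v}\Big(\frac{8k\theta}{v}\Big)^{2k}
\le\sqrt{\bar d}\,\big(CkA^2(\bar d+k)h\big)^k .
$$
Since $|D|\le R$, clipping costs at most $(16k\theta^2\bar d)^k$, as in (11). This proves the local bound.

**Propagation.** A score error $e$ changes the clipped argument by at most $2\theta\sqrt\tau|\langle G,e\rangle|$, and $\theta^2\le4A^2h$. The argument of Appendix B.1 therefore applies with $2A$ in place of $A$. The factor $\sqrt{\bar d}$ is absorbed by the choice $n=\lceil CL\rceil$. This proves Proposition 2. ∎

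## Appendix D. Proof of the Step-Size Barrier

Rescale to $\tau=1$. Suppose that a step has error at most $\epsilon=d^{-11}$ for every Gaussian data law. We use the marginals $p_1=\mathcal N(m,\Sigma)$ with $I\preceq\Sigma\preceq4I$. The score $S$ at a sample has law $\mathcal N(0,\Sigma^{-1})$, and the sample is $m-\Sigma S$.

### D.1 Symmetrization and truncation

Let $J$ be the increment. For each $m$, the law of $-\Sigma S+J$ is within $\epsilon$ of $\mathcal N(0,\Sigma-hI)$. Average over $m\sim\mathcal N(0,\varrho^2I)$. The pairs $(m-\Sigma S,S)$ and $(m,S)$ differ in total variation by at most $2\sqrt d/\varrho$.

Taking $\varrho$ large gives a rule for $J$ that depends only on $S$ and has error at most $2\epsilon$ for all these $\Sigma$. Conjugating it by a uniformly random orthogonal matrix makes it rotation-equivariant without increasing the error.

Next, replace $J$ by zero when $|J|>d$. That event requires $|\Sigma S|>d/2$ or $|-\Sigma S+J|>d/2$, so it has probability at most $3\epsilon$ for large $d$. We now have an equivariant rule with $|J|\le d$ and error at most $5\epsilon$.

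### D.2 Differentiating the variance identity

For $\Sigma^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, put
$$
\Phi(\lambda_1,\dots,\lambda_d)=\mathbb E\big[J_1^2-2S_1J_1/\lambda_1\big].
$$
This is the change in the second moment of the first coordinate. Truncating that coordinate at $2d$ and using Gaussian tails gives
$$
\Phi=-h+O(d^{-9})\qquad\text{on }[\tfrac14,1]^d .
$$

Consider the directions $(1,\dots,1)$ and $(1,-1,0,\dots,0)$. Derivatives of $\Phi$ fall only on the Gaussian density of $S$ and on $1/\lambda_1$. The first two derivatives of that density, divided by the density, have $L^2$ norm $O(d)$ under the law of $S$. Since $|J|\le d$, the second derivatives of $\Phi$ in these directions are $O(d^3)$. A finite difference of length $d^{-6}$ then shows that both first derivatives are $O(d^{-3})$ at $(\lambda,\dots,\lambda)$, for $\lambda\in[\frac12,\frac34]$.

At these isotropic points, define
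$$
U=\langle S,J\rangle,\qquad B(\lambda)=\frac{\mathbb EU}{\lambda d},\qquad V(\lambda)=\frac{\mathbb E|J|^2}{d}.
$$
The value of $\Phi$ and its derivative in the first direction give
$$
V=2B-h+O(d^{-3}),\qquad V'=2B'+O(d^{-3}). \tag{14}
$$
The second direction gives
$$
\frac{2B}{\lambda}+\frac1{2\lambda^2}\,\mathbb E\big[(S_1^2-S_2^2)(J_1^2-2S_1J_1/\lambda)\big]=O(d^{-3}). \tag{15}
$$

For symmetric random matrices $P,Q$ whose joint law is invariant under orthogonal conjugation,
$$
\mathbb E[(P_{11}-P_{22})Q_{11}]=\frac{2\,\mathbb E[\operatorname{tr}(PQ)-\operatorname{tr}P\operatorname{tr}Q/d]}{(d-1)(d+2)} .
$$
Apply this with $P=SS^\top$, and with $Q=JJ^\top$ or $Q=\frac12(SJ^\top+JS^\top)$. Equation (15) becomes
$$
\mathbb EU^2=\frac{\mathbb E[|S|^2|J|^2]}{d}+\frac{2(d-1)}{\lambda d}\,\mathbb E[|S|^2U]-2\lambda(d-1)(d+2)B+O(d^{-1}).
$$
Differentiating the Gaussian density gives $\mathbb E[|S|^2f]=\lambda d\,\mathbb Ef+2\lambda^2\partial_\lambda\mathbb Ef$ for $f=|J|^2$ and $f=U$. Substituting, we obtain
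$$
\mathbb EU^2=\lambda dV+2\lambda^2V'+4\lambda^2(d-1)B'+O(d^{-1}). \tag{16}
$$

### D.3 A Riccati inequality

Put $y=dB$. Jensen's inequality gives $\mathbb EU^2\ge\lambda^2y^2$. By (14) and (16),
$$
\lambda^2y^2\le2\lambda y+4\lambda^2y'+O(d^{-1}).
$$
Since $V\ge0$, (14) also gives $y\ge dh/2-O(d^{-2})$. If $h>65/d$ and $d$ is large, then $y>32$ throughout $[\frac12,\frac34]$. It follows that
$$
4y'\ge y^2-4y-1\ge y^2/2 .
$$
Hence $(1/y)'\le-\frac18$, and $1/y(\frac34)<\frac1{32}-\frac1{32}=0$. This contradiction proves Theorem 3. ∎

## Appendix E. Obstruction to Local Deterministic Gauges

**The cancellation equation.** The continuity equation reads $\partial_t\ell+\langle w,\nabla\ell\rangle=-\nabla\cdot w$. Differentiating it along the flow gives
$$
\frac{\nabla\cdot(p_ta_w)}{p_t}
=\operatorname{tr}\big((\nabla w)^2\big)-\partial_t^2\ell-2\langle w,\nabla\partial_t\ell\rangle-w^\top\nabla^2\ell\,w. \tag{17}
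$$
The Gaussian path satisfies
$$
\partial_t\ell=\kappa_t\big(\Delta\ell+|\nabla\ell|^2\big)-\frac{\dot\alpha_t}{\alpha_t}\big(d+\langle x,\nabla\ell\rangle\big),
\qquad
\kappa_t=\alpha_t\sigma_t(\sigma_t/\alpha_t)'\ne0 .
$$
Thus $\nabla\partial_t\ell$ and $\partial_t^2\ell-\kappa_t^2\Delta^2\ell$ involve spatial derivatives of order at most three. Both are affine in the third derivatives.

Fix $t$, and suppose that (17) vanishes identically for all finitely supported data.

**The derivatives are independent variables.** Fix $x$ and an order $m'\ge\max(m+1,4)$. The possible lists of derivatives of $p_t$ at $x$, of orders $0$ through $m'$, form a convex set. This set lies in no affine hyperplane. Otherwise, taking $\mu=\delta_y$, a nonzero polynomial in $y$ times a Gaussian would be constant.

The set therefore has nonempty interior. By translating the data, it is the same for every $x$. Taking logarithms, the corresponding derivatives of $\ell$ range over a set that contains an open box. So (17) vanishes as an identity in $x$ and independent variables in that box.

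**Removing higher derivatives from $W$.** Suppose that, on this box, the highest derivative order on which $W$ depends is $j\ge2$. As a function of $T=\nabla^{j+1}\ell$, the Jacobian is $\nabla w=H_0+H(T)$, with $H$ linear.

All terms of (17) other than the trace are affine in $T$. The quadratic part of the trace must therefore vanish. By polarization,
$$
\operatorname{tr}\big(H(T)H(T')\big)=0
$$
for all symmetric tensors $T,T'$.

Let $P(\eta)$ be the derivative of $W$ with respect to $\nabla^j\ell$ in the direction $\eta^{\otimes j}$. It is a vector-valued polynomial in $\eta$. The chain rule gives $H(\eta^{\otimes(j+1)})=P(\eta)\eta^\top$. Hence
$$
\langle\eta,P(\zeta)\rangle\,\langle\zeta,P(\eta)\rangle=0\qquad\text{for all }\eta,\zeta\in\mathbb R^d .
$$
One of these two polynomial factors must vanish identically, and either case gives $P=0$. The tensors $\eta^{\otimes j}$ span the symmetric tensors, and the argument applies at every point of the box. So $W$ does not depend on $\nabla^j\ell$ there, contrary to the choice of $j$.

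On the box, $W$ consequently depends only on $(x,\ell,\nabla\ell)$. The only fourth derivatives in (17) are then those in $-\kappa_t^2\Delta^2\ell$. They can be varied independently of every other term, so (17) cannot vanish identically. This proves Theorem 4. ∎
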